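# Can the Transductive LASSO beat the LASSO?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression with $n$ labeled and $m-n$ unlabeled points. The Transductive LASSO of Alquier and Hebiri fits a LASSO, labels all $m$ points with its predictions, and fits a second LASSO to these labels. We ask whether this can outperform a single, well-tuned LASSO. For Gaussian designs with arbitrary covariance, below the $\ell_1$ phase transition, it cannot do so to first order unless some pass loses the sign of a true coefficient. This holds for every $m$ and any number of passes, and it rules out a gain for large signals. If a pass may lose a sign, the gain can be of order $p/\log p$, even without unlabeled points. The proof rests on an exact formula: the LASSO error solves Gordon's auxiliary problem for a random vector whose density with respect to the standard Gaussian law is at most $2\sqrt{\pi n}$.

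**Contents.** 1. Introduction. 2. Preliminaries. 3. The "easy case": $Z=X$. 4. The general case with Gaussian design. 5. The exact law of the LASSO. 6. Conclusion. 7. Proofs.

## 1 Introduction

Unlabeled points are often much cheaper than labels, and a common way to use them is to label them with a preliminary estimator. We examine this practice in the model
$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X$ is an $n\times p$ matrix and $\beta^*\neq0$ is sparse. We also observe $m-n\ge0$ unlabeled rows, which form a matrix $\tilde X$. The matrix $Z$ stacks $X$ and $\tilde X$. With $\|\cdot\|$ the Euclidean norm, the transductive loss is
$$\mathcal L(\beta)=\tfrac1m\|Z(\beta-\beta^*)\|^2 .$$

For this loss, Alquier and Hebiri [AH09] proposed to compute a LASSO $\hat\beta^{(1)}$, and then a second LASSO with design $Z$ and response $Z\hat\beta^{(1)}$. They assess the method by the ratio $PERF(Z)$ of its best loss to the best loss of the LASSO. On Gaussian designs with $p=8$, they report mean ratios between $0.75$ and $0.93$. Does this gain persist in high dimension, and is it due to the unlabeled points?

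The theory of the partially labeled LASSO [AH09, BDGP18] gives upper bounds, which cannot decide such a comparison. Gains over the LASSO are known when the test points differ from the training points [TM20], and for the estimation loss under badly conditioned designs [PM24]. A LASSO fitted to preliminary predictions also appears in [PBHT08]. For ridge regression, repeated fits to mixtures of labels and predictions can gain a factor of the order of the dimension [PDO24], and [LMS26] gives numerical evidence of gains for the LASSO. On the other hand, the risk of a single LASSO is known precisely for Gaussian designs [BM12, OTH13, CMW23]. Those results do not cover a second fit that reuses $X$ with a response depending on $X$.

In this paper we prove a lower bound for every sequence of passes that keeps the signs of the true coefficients. It matches the loss of the best single LASSO, including the constant. We also show that without the sign condition the ratio can be $O(\log p/p)$, whether or not there are unlabeled points. To our knowledge both results are new, as is the finite-sample formula behind the first.

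Section 2 introduces the estimators and a geometric lemma. Section 3 treats $Z=X$, and Section 4 contains the main result. Section 5 gives the exact law of the LASSO. All proofs are in Section 7.

## 2 Preliminaries

The LASSO is
$$\hat\beta^L_\lambda\in\arg\min_\beta\big\{\|Y-X\beta\|^2+2\lambda\|\beta\|_1\big\}.$$
Let $S$ be the support of $\beta^*$.

**Definition 2.1.** A *chain* with parameters $\lambda_1,\dots,\lambda_K>0$ consists of $\hat\beta^{(1)}=\hat\beta^L_{\lambda_1}$ and
$$\hat\beta^{(k)}\in\arg\min_\beta\Big\{\frac nm\|Z\hat\beta^{(k-1)}-Z\beta\|^2+2\lambda_k\|\beta\|_1\Big\},\qquad 2\le k\le K.$$
It *keeps the signs* if $\hat\beta^{(k)}_j\beta^*_j>0$ for all $j\in S$ and all $k\le K$.

The estimator tested in [AH09] is the case $K=2$. Keeping the signs puts no restriction on false positives.

The descent cone of the $\ell_1$ norm at $\beta^*$ is
$$T_0=\{u:J(u)\le0\},\qquad J(u)=\sum_{j\in S}\operatorname{sgn}(\beta^*_j)u_j+\sum_{j\notin S}|u_j| .$$
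Later passes cannot reduce the component of the error along any direction of this cone.

**Lemma 2.1.** *If a chain keeps the signs, then for every $u\in T_0$,*
$$\langle Zu,Z(\hat\beta^{(K)}-\beta^*)\rangle\ \ge\ \langle Xu,\varepsilon\rangle+\langle\tilde Xu,\tilde X(\hat\beta^{(1)}-\beta^*)\rangle .$$

## 3 The "easy case": $Z=X$

Without unlabeled points, the comparison holds for every design and every realization of the noise. It uses the monotonicity argument familiar from proximal denoising [OH16].

**Proposition 3.1.** *Let $Z=X$. If a chain keeps the signs and $\lambda=\lambda_1+\dots+\lambda_K$, then*
$$\mathcal L(\hat\beta^{(K)})\ge\mathcal L(\hat\beta^L_\lambda)+\tfrac1n\|X(\hat\beta^{(K)}-\hat\beta^L_\lambda)\|^2 .$$

The sign condition cannot be removed.

**Theorem 3.2.** *For all large $n$ there are a design with $p\le4n$ columns of norm $\sqrt n$, a $4$-sparse $\beta^*$, and deterministic $\lambda_1,\lambda_2$ such that, for $Z=X$,*
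$$\mathcal L(\hat\beta^{(2)})=O_P\Big(\frac{\sigma^2}n\Big),\qquad \mathbb P\Big(\inf_{\lambda\ge0}\mathcal L(\hat\beta^L_\lambda)\ge\frac{\sigma^2}{500\log n}\Big)\to1 .$$

In this example the two passes have biases of opposite signs. The biases cancel, while the thresholds applied to the noise add up.

## 4 The general case with Gaussian design

### 4.1 Setting

As in the experiments of [AH09], the rows of $Z$ are now independent $\mathcal N(0,\Sigma)$ vectors, independent of $\varepsilon$. The covariance $\Sigma$ is arbitrary.

The parameter $\lambda_1$ is chosen from a fixed finite grid $\Lambda\subset(0,\infty)$. This choice, the number of passes and the other parameters may depend on the data and on $\beta^*$. We put
$$PERF(Z)=\frac{\inf\{\mathcal L(\hat\beta^{(K)}):\ K\ge1,\ \lambda_1\in\Lambda,\ \lambda_2,\dots,\lambda_K>0\}}{\inf_{\lambda\ge0}\mathcal L(\hat\beta^L_\lambda)} .$$

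Let $T=\Sigma^{1/2}T_0$, and let $\Pi_T$ be the projection onto $T$. The *statistical dimension* of $T$ is $D=\mathbb E\|\Pi_T\gamma\|^2$, where $\gamma\sim\mathcal N(0,I_p)$. It depends on $\beta^*$ only through its signs. Noiseless $\ell_1$ recovery has its phase transition at $n=D$. For $\Sigma=I$ and $s=|S|=o(p)$, one has $D\sim2s\log(p/s)$; see [ALMT14]. The benchmark is
$$\mathcal R=\sigma^2\,\frac{D\,(m-D)}{m\,(n-D)} .$$

### 4.2 Theoretical results

**Theorem 4.1.** *For each $c_0\in(0,1)$ there are $C,\delta_0>0$ with the following property. Let $0<\eta<1$ and $m\ge n$, and assume*
$$D\le(1-c_0)n,\qquad \delta:=\sqrt{\frac{\log(2n|\Lambda|/\eta)}{D}}\le\delta_0 .$$
*With probability at least $1-\eta$, we have*
$$\inf_{\lambda\ge0}\mathcal L(\hat\beta^L_\lambda)\le(1+C\delta)\,\mathcal R,\tag{1}$$
*and every chain with $\lambda_1\in\Lambda$ that keeps the signs satisfies both*
$$\mathcal L(\hat\beta^{(K)})\ge(1-C\sqrt\delta)\,\mathcal R\tag{2}$$
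*and*
$$\mathcal L(\hat\beta^{(K)})\ge(1-C\delta)\,\frac Dn\,\frac{\sigma^2+V}{(1+\sqrt{D/m})^2},\qquad V=\frac1m\|\tilde X(\hat\beta^{(1)}-\beta^*)\|^2 .\tag{3}$$

Inequality (1) is essentially due to Oymak, Thrampoulidis and Hassibi [OTH13]. The new statements are (2) and (3). They impose no further condition on $p$, on the spectrum of $\Sigma$, or on the size of $\lambda_1$. In particular they cover the regime $n<p<m$ emphasized in [AH09].

**Remark 4.1.** By (3), the error $V$ of the artificial labels acts as additional noise variance, so unlabeled points can do harm. If $D=o(n)$, $\delta\to0$ and $V\asymp\sigma^2$, every continuation that keeps the signs is worse than the LASSO by a constant factor.

**Remark 4.2.** Lemma 2.1, and hence Theorem 4.1, also holds when the second pass uses the true labels on the first $n$ points, as in ordinary self-training.

For large coefficients the sign condition can be dropped.

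**Corollary 4.2.** *Assume in addition that $\Sigma$ is invertible. There is a finite $B$, independent of the magnitudes of the nonzero $\beta_j^*$, such that if $\min_{j\in S}|\beta^*_j|>B$, then with probability at least $1-2\eta$ inequality (2) holds for all chains with $\lambda_1\in\Lambda$, and*
$$PERF(Z)\ge1-2C\sqrt\delta .$$

Since (1) holds at every amplitude, the Transductive LASSO cannot improve, to first order, on the worst-case loss of the best-tuned LASSO over signals with given signs. For particular signals the situation is different.

**Proposition 4.3.** *Along a sequence $p\to\infty$, there are covariances $\Sigma$ with unit diagonal such that, for any $m\ge n\ge p^6$, some $4$-sparse $\beta^*$ and one-point grid $\Lambda$ give $PERF(Z)=O_P(\log p/p)$. Two passes with deterministic parameters suffice.*

## 5 The exact law of the LASSO

Let $G\in\mathbb R^{n\times p}$ and $\varepsilon\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries, with $n\ge2$. Let $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be a proper polyhedral convex function that is bounded below. Put
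$$h\in\arg\min_v\big\{\tfrac12\|\varepsilon-Gv\|^2+f(v)\big\},\qquad r=\varepsilon-Gh,\qquad\rho=\|r\|,\qquad\tau=\sqrt{1+\|h\|^2}.$$
For $\sigma=1$, the LASSO error $h=\Sigma^{1/2}(\hat\beta^L_\lambda-\beta^*)$ corresponds to
$$f(v)=\lambda\min\{\|\beta^*+u\|_1:\Sigma^{1/2}u=v\}.\tag{4}$$

On the event $\Omega=\{r\ne0\}$, define
$$a=\frac{G'r}\rho,\qquad g=a+\frac{\sqrt n}\tau h,\qquad g_0=\frac{\varepsilon'r}\rho-\frac{\sqrt n}\tau .$$
Thus $g$ is a normalized debiased error. Complete $r/\rho$ to an orthonormal basis of $\mathbb R^n$, as a measurable function of $r$. In this basis the first row of $G$ is $a'$. Let $G_-$ denote the other $n-1$ rows.

The domain of $f$ splits into finitely many relatively open polyhedra, called *cells*, on which $f$ is affine and $\partial f$ is constant. Let $A$ be the direction space of the cell containing $h$, and let $k=\dim A$. A subscript $A$ denotes coordinates in an orthonormal basis of $A$. Put
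$$\chi=\frac{\sqrt n\,\rho}\tau,\qquad\Theta=I_k-\frac{h_Ah_A'}{\tau^2},\qquad b=a_A'\Theta^{-1}a_A .$$

**Theorem 5.1.**

*(a) Almost surely on $\Omega$, $h$ is unique, and it is also the unique minimizer of*
$$v\mapsto\tfrac12\Big(\sqrt n\sqrt{1+\|v\|^2}+g_0-g'v\Big)_+^2+f(v).\tag{5}$$
*The expression in parentheses equals $\rho$ at $v=h$.*

*(b) On $\Omega$, the vector $(g_0,g)$ has a density $L$ with respect to $\mathcal N(0,I_{p+1})$, and $L\le2\sqrt{\pi n}$. Wherever (5) has a minimizer with $\rho>0$ and $k\le n$,*
$$L=c_n\,\frac{\chi^{n-k}e^{-\chi}}{(n-k)!}\cdot\frac{n-k+b}{\chi+b},\qquad c_n=\frac{2\pi^{n/2}e^{n/2}\,\Gamma(n)}{(2\pi n)^{(n-1)/2}\,\Gamma(n/2)} .$$
*Elsewhere $L=0$.*

*(c) Given $(g_0,g)$, the law of $G_-$ has a density with respect to the law with independent $\mathcal N(0,I-hh'/\tau^2)$ rows. Under the latter law, this density has second moment at most $n^2$.*

Program (5) is the auxiliary problem of the Gaussian min-max method [Gor88, TOH15]. That method compares optimal values, and reaches minimizers through a stability argument. The resulting descriptions of the LASSO [MM21, CMW23] are approximate and require conditions on the design and on $\lambda$, as do those obtained from Stein's formula [BZ23].

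Theorem 5.1 compares the minimizers themselves, on every Borel set. For example, on $\Omega$, any given $1$-Lipschitz function of $g$ lies within $O_P(\sqrt{\log n})$ of its Gaussian mean, whatever $p$, $\Sigma$ and $\lambda$.

The proof starts from a change of variables in the optimality conditions. This idea is used for fixed designs in [Zho14], and on the exponential scale in Kac–Rice analyses of empirical risk such as [AMS25].

## 6 Conclusion

Suppose the design is Gaussian and $\log(n|\Lambda|)\ll D\le(1-c_0)n$. Then the Transductive LASSO can gain a constant factor over the LASSO only by losing the sign of a true coefficient at some pass. Such gains exist and can be very large, but they do not require unlabeled points.

This does not contradict the simulations of [AH09], where $D\le8$ and $\delta$ is not small. Our lower bounds concern the transductive loss and LASSO passes. They do not cover the Transductive Dantzig Selector.

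## 7 Proofs

By scaling, we take $\sigma=1$ throughout.

### 7.1 Proof of Lemma 2.1 and Proposition 3.1

The optimality conditions are
$$X'(Y-X\hat\beta^{(1)})=\lambda_1z_1,\qquad\tfrac nmZ'Z(\hat\beta^{(k-1)}-\hat\beta^{(k)})=\lambda_kz_k,\tag{6}$$
where $z_k$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta^{(k)}$. If the chain keeps the signs, $z_k$ is also a subgradient at $\beta^*$. Hence $z_k'u\le J(u)\le0$ for $u\in T_0$.

The first relation gives $\langle Xu,X(\hat\beta^{(1)}-\beta^*)\rangle\ge\langle Xu,\varepsilon\rangle$. The second shows that $\langle Zu,Z(\hat\beta^{(k)}-\beta^*)\rangle$ is nondecreasing in $k$. This proves the lemma. In the variant of Remark 4.2, the optimality condition of the second pass gives the inequality for $K=2$ directly.

If $Z=X$, summing (6) gives $X'(Y-X\hat\beta^{(K)})=\lambda\bar z$, with $\bar z$ a subgradient at $\beta^*$. Monotonicity of the subdifferential between $\hat\beta^L_\lambda$ and $\beta^*$ then gives
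$$\langle X(\hat\beta^{(K)}-\hat\beta^L_\lambda),X(\hat\beta^L_\lambda-\beta^*)\rangle\ge0 .$$
Expanding the square proves the proposition. ∎

### 7.2 Proof of Theorem 5.1

**Step 1: uniqueness.** For a cell $Q$ with direction space $A$, all vectors of $\partial f(Q)$ have the same projection $y_Q$ on $A$. A minimizer in $Q$ satisfies $G_A'r=y_Q$.

If $k>n$, then $G_A'$ is almost surely injective. On $\Omega$, the fixed vector $y_Q$ would therefore be nonzero and lie in a uniformly random proper subspace, which has probability zero. So on $\Omega$ all minimizers lie in cells with $k\le n$, where $G_A$ is almost surely injective. Two distinct minimizers would give a segment inside one such cell on which $Gv$ is constant. This is impossible.

The definitions give
$$\rho=\sqrt n\,\tau+g_0-g'h.\tag{7}$$
The first term of (5) is convex, and strictly convex near $h$. Its gradient at $h$ is $-\rho a=-G'r$, and $G'r\in\partial f(h)$. This proves (a). In particular, $(g_0,g)$ determines $(h,\rho,a)$ and the cell.

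**Step 2: a first change of variables.** Write $\varphi$ for the standard Gaussian density in any dimension. Fix a cell $Q$ with $k\le n$. For $y\in A$, let $(h_y,r_y)\in\operatorname{aff}Q\times\mathbb R^n$ solve $Gh+r=\varepsilon$ and $G_A'r=y$.

The map $(h,r)\mapsto(Gh+r,G_A'r)$ has Jacobian $\det(G_A'G_A)$. For fixed $r\ne0$, the vector $G_A'r$ has density $\rho^{-k}\varphi(y/\rho)$. Hence
$$\mathbb E\,\Psi(G,h_y,r_y)=\iint\rho^{-k}\varphi(y/\rho)\,\mathbb E\big[\Psi(G,h,r)\det(G_A'G_A)\,\varphi(Gh+r)\,\big|\,G_A'r=y\big]\,dr\,dh .\tag{8}$$
Indeed, the two sides agree after integration against any function of $y$. Both are continuous in $y$ when $\Psi$ is continuous with compact support in $\{r\ne0,\ \operatorname{rank}G_A=k\}$. So (8) holds for every $y$, and extends to Borel $\Psi\ge0$ vanishing at $r=0$.

Take $y=y_Q$. The minimizer lies in $Q$ exactly when $h_y\in Q$ and $G'r_y\in\partial f(Q)$.

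Put $a_0=a'h+\rho=\varepsilon'r/\rho$, so that $\varphi(Gh+r)=\varphi(a_0)\varphi(G_-h)$. The product $\varphi(G_-)\varphi(G_-h)$ equals $(2\pi\tau^2)^{-(n-1)/2}$ times the density of independent $\mathcal N(0,I-hh'/\tau^2)$ rows. Thus, given $(h,\rho,a)$, the law of $G_-$ is this Gaussian law weighted by
$$\Delta=\det(a_Aa_A'+G_{-,A}'G_{-,A}).$$

**Step 3: the determinant.** Under that Gaussian law, the rows of $G_{-,A}$ have covariance $\Theta$. Whiten them, and rotate $\Theta^{-1/2}a_A$ onto the last axis. For $k\ge1$, Gram–Schmidt orthogonalization shows that $\Delta$ has the law of
$$\det\Theta\cdot(b+\xi_{n-k})\prod_{j=n-k+1}^{n-1}\xi_j ,$$
where the $\xi_j$ are independent chi-square variables with $j$ degrees of freedom and $\xi_0=0$. Therefore
$$\mathbb E\Delta=\det\Theta\,\frac{(n-1)!}{(n-k)!}(n-k+b),\qquad\mathbb E\Delta^2\le(\mathbb E\Delta)^2\prod_{j=1}^{n-1}\Big(1+\frac2j\Big)\le n^2(\mathbb E\Delta)^2 .$$
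Both statements also hold for $k=0$. This proves (c).

Integrate over $G_-$ and over the direction of $r$. On $\{h\in Q,\ \rho a\in\partial f(Q)\}$, with $a_A=y_Q/\rho$, the density of $(h,\rho,a_{A^\perp})$ is
$$\frac{2\pi^{n/2}}{\Gamma(n/2)}\,\rho^{\,n-1-k}\,(2\pi\tau^2)^{-(n-1)/2}\,\varphi(a_0,a)\,\mathbb E\Delta .\tag{9}$$

**Step 4: a second change of variables.** The map $(h,\rho,a_{A^\perp})\mapsto(g_0,g)$ is injective, and different cells have disjoint images, by Step 1. The optimality condition of (5) identifies the union of the images with the set described in (b). From the definition of $g$ and from (7),
$$dg_A=\frac\chi\rho\,\Theta\,dh_A-\frac{a_A}\rho\,d\rho,\qquad dg_0-h'dg=a_A'dh_A+d\rho .$$
Also, $g_{A^\perp}-a_{A^\perp}$ depends only on $h$. The Jacobian is therefore
$$\rho^{-k}\det(\chi\Theta+a_Aa_A')=\rho^{-k}\chi^{k-1}(\chi+b)\det\Theta .$$
Finally, $g_0^2+\|g\|^2=a_0^2+\|a\|^2+n-2\chi$, so $\varphi(a_0,a)=\varphi(g_0,g)e^{n/2-\chi}$. Dividing (9) by the Jacobian gives the formula for $L$.

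Put $\pi_j=e^{-\chi}\chi^j/j!$ and $\pi_{-1}=0$. Then
$$\frac L{c_n}=\frac{\chi\,\pi_{n-k-1}+b\,\pi_{n-k}}{\chi+b}\le1 .$$
Write Stirling's formula as $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\omega(x)}$, where $\omega$ is decreasing. It gives $c_n=2\sqrt{\pi n}\,e^{\omega(n)-\omega(n/2)}\le2\sqrt{\pi n}$. ∎

### 7.3 A useful lemma

We work under the assumptions of Theorem 4.1. Write $Z=W\Sigma^{1/2}$, where $W$ is standard Gaussian, with labeled rows $G$ and unlabeled rows $U$. Let $T_1$ be the set of unit vectors of $T$, and put $\ell=\delta^2D=\log(2n|\Lambda|/\eta)$.

Constants depend only on $c_0$ and may change from line to line, and $\delta_0$ is taken small enough. An event is *likely* if its probability is at least $1-e^{-3\ell}$.

We use two standard facts. In them, $\gamma$, $\zeta$ and the $q\times p$ matrix $H$ are independent and standard Gaussian, with $\gamma\in\mathbb R^p$ and $\zeta\in\mathbb R^q$.

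* **Concentration.** A $1$-Lipschitz function of $\gamma$ has variance at most $1$, and deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. This applies to $\|\Pi_T\gamma\|=\max_{t\in T,\|t\|\le1}\gamma't$, whose mean is within $1$ of $\sqrt D$.
* **Gordon's inequalities** [Gor88, TOH15]. We have $\mathbb E\max_{t\in T_1}\|Ht\|\le\sqrt q+\sqrt D$. For a fixed matrix $P$ and a continuous function $\psi$,
$$\mathbb P\big(\exists t\in T_1:\|HPt\|<\psi(t)\big)\le2\,\mathbb P\big(\exists t\in T_1:\|\zeta\|\,\|Pt\|-\gamma'Pt\le\psi(t)\big).\tag{10}$$

Given $f$ as in Section 5, write $\|h\|=\tan\theta$ with $\theta\in[0,\pi/2)$. Let $e=h/\|h\|$, taking a fixed unit vector if $h=0$. Put $P=I-ee'$ and $\mu=\|Ue\|^2$.

**Lemma 7.1.** *On an enlarged probability space there are vectors $g_1,g_2,g_3$, with $g_3$ standard Gaussian and independent of $(G,\varepsilon)$, for which it is likely that either $r=0$ or all of the following hold.*

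*(a) $g=\cos\theta\,g_1+\sin\theta\,g_2$ and $U'Ue=\mu e+\sqrt\mu\,Pg_3$. Moreover $\mu=m-n+O(\delta m)$ and $g_3'e=O(\sqrt\ell)$.*

*(b) $\|\Pi_T(\alpha_1g_1+\alpha_2g_2+\alpha_3g_3)\|=(1+O(\delta))\|\alpha\|\sqrt D$ for all $\alpha\in\mathbb R^3$.*

*(c) $\|Gh\|^2=(a'h)^2+(1+O(\delta))\,n\sin^2\theta$.*

*(d) For every $t\in T_1$, we have $\varepsilon'Gt=\sqrt n\,(g_1't+O(\sqrt\ell))$. Moreover, with $x=\sqrt n\,(e't,\|Pt\|)$, there is $y\in\mathbb R^2$ with first coordinate $g_2't$ such that*
$$(g_1't)^2+\|y\|^2\le(1+C\delta)D,\qquad(g_1't)^2+\|x-y\|^2\le\|Gt\|^2+C\delta n .$$

*Proof.* Consider the reference law $\mathbb P^*$ under which $(g_0,g)$ is standard Gaussian, $h$ is given by (5), and $G_-$ has independent $\mathcal N(0,I-hh'/\tau^2)$ rows. We put $h=0$ where $L=0$. Theorem 5.1 and the Cauchy–Schwarz inequality give
$$\mathbb P(\mathcal E\cap\Omega)\le2n^{5/4}\sqrt{\mathbb P^*(\mathcal E)}\tag{11}$$
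for every event $\mathcal E$ depending on these variables and on further independent ones, such as $U$. It therefore suffices to bound failure probabilities under $\mathbb P^*$ by $e^{-9\ell}$.

We have $I-hh'/\tau^2=P+\cos^2\theta\,ee'$. Rotate the last $n-1$ coordinates so that $G_-e$ lies on the first of them. Then
$$\varepsilon=\begin{pmatrix}g_0+\sqrt n\cos\theta\\ \nu\sin\theta\\0\end{pmatrix},\qquad G=\begin{pmatrix}(g-\sqrt n\sin\theta\,e)'\\(P\tilde g+\nu\cos\theta\,e)'\\HP\end{pmatrix}.\tag{12}$$
Similarly, conditioning on $Ue$ gives $U'Ue=\mu e+\sqrt\mu Pg_3$. The missing components of $\tilde g$, $H$ and $g_3$ along $e$ are filled in with independent standard normal variables.

Under $\mathbb P^*$, the variables $g_0,g,\tilde g,g_3,H,\nu,\mu$ are independent. The first five are standard Gaussian, and $H$ has $n-2$ rows. The variables $\nu^2$ and $\mu$ are chi-square with $n-1$ and $m-n$ degrees of freedom. With the required probability, each of
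$$g_0,\qquad\nu-\sqrt n,\qquad\sqrt\mu-\sqrt{m-n},\qquad\tilde g'e,\qquad g_3'e$$
is $O(\sqrt\ell)$. Set $g_1=\cos\theta\,g+\sin\theta\,\tilde g$ and $g_2=\sin\theta\,g-\cos\theta\,\tilde g$. This gives (a), and (c) follows from (12).

The function $\alpha\mapsto\|\Pi_T(\alpha_1g+\alpha_2\tilde g+\alpha_3g_3)\|$ is sublinear, so its Lipschitz constant is its maximum on the unit sphere. Concentration on a $1/n$-net of that sphere shows that it equals $\sqrt D+O(\sqrt\ell)$ on the whole sphere. This statement is invariant under orthogonal changes of $\alpha$, so (b) follows.

The same argument applies to $(g,\tilde g,\gamma)$, with $\gamma$ independent. For $\bar D=(1+C\delta)D$, it gives $(g't)^2+(\tilde g't)^2+(\gamma't)^2\le\bar D$ on $T_1$. We also have $\|\zeta\|\ge\sqrt n-C\sqrt\ell$ and $|\gamma'e|\le C\sqrt\ell$. Applying (10) conditionally on $(g_0,g,\tilde g)$, we obtain
$$\|HPt\|\ge\sqrt n\|Pt\|-\big(\bar D-(g_1't)^2-(g_2't)^2\big)_+^{1/2}-C\sqrt\ell\qquad\text{for all }t\in T_1 .$$

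Now apply the orthogonal matrix $\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}$ to the first two rows of (12). Up to vectors of norm $O(\sqrt\ell)$, the first two coordinates of $\varepsilon$ become $(\sqrt n,0)$, and the first two rows of $G$ become $g_1'$ and $(g_2-\sqrt ne)'$. This gives the estimate of $\varepsilon'Gt$.

For the rest of (d), take
$$y_2=\min\Big\{\sqrt n\|Pt\|,\ \big(\bar D-(g_1't)^2-(g_2't)^2\big)^{1/2}\Big\}.$$
Then $\|Gt\|\ge\big((g_1't)^2+\|x-y\|^2\big)^{1/2}-C\sqrt\ell$. The square root is $O(\sqrt n)$ and $\sqrt{n\ell}\le\delta n$, so squaring finishes the proof. ∎

### 7.4 Proof of Theorem 4.1

Put $\kappa=D/n$. Then
$$m\mathcal R=D+(m-n)\frac\kappa{1-\kappa},\qquad\kappa\le\mathcal R\le\frac\kappa{c_0}.$$
We will intersect $2|\Lambda|+4$ likely events, so the total failure probability is at most $\eta$.

By (10), applied to the projection of $G$ on $\varepsilon^\perp$, it is likely that
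$$Gt\notin\mathbb R\varepsilon\qquad\text{for all }t\in T_1 .\tag{13}$$
It is also likely that
$$\max_{t\in T_1}\|Wt\|\le\sqrt m+\sqrt D+C\sqrt\ell .\tag{14}$$

**Step 1: a reference direction.** Let $t_*$ minimize $\|\varepsilon-Gt\|$ over $T$. Apply Lemma 7.1 with $f$ the convex indicator of $T$. The residual is nonzero by (13).

Here $a$ lies in the polar cone of $T$ and $a't_*=0$. Moreau's decomposition gives $\sqrt n\,t_*/\tau=\Pi_Tg$. By (a) and (b), $\sin^2\theta=(1+O(\delta))\kappa$. Using also (c), we obtain
$$\|t_*\|^2=(1+O(\delta))\frac\kappa{1-\kappa},\qquad\varepsilon'Gt_*=\|Gt_*\|^2=(1+O(\delta))D,\qquad\|Wt_*\|^2=(1+O(\delta))\,m\mathcal R .\tag{15}$$

**Step 2: proof of (1).** Least squares under the constraint $\|\beta\|_1\le\|\beta^*\|_1$ is a LASSO, with $\lambda\ge0$ its Lagrange multiplier. Apply Lemma 7.1 to the indicator of $\Sigma^{1/2}\{u:\|\beta^*+u\|_1\le\|\beta^*\|_1\}$. This set contains $0$ and lies in $T$, so $a'h\ge0$, and $r\ne0$ by (13).

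If $h\ne0$, then $\sqrt n\sin\theta=g'e-a'e\le(1+C\delta)\sqrt D$. Hence $\|h\|^2\le(1+C\delta)\kappa/(1-\kappa)$.

The optimality conditions of $h$ and $t_*$ give $\|Gh\|^2\le\varepsilon'Gh\le\langle Gt_*,Gh\rangle$, so $\|Gh\|\le\|Gt_*\|$. Therefore
$$\|Wh\|^2=\|Gh\|^2+\mu\|h\|^2\le(1+C\delta)\,m\mathcal R .$$

**Step 3: proof of (3).** For each $\lambda_1\in\Lambda$, apply Lemma 7.1 to the penalty (4). Here $r\ne0$ almost surely, since $r=0$ would force $\hat\beta^{(1)}=0$ and $Y=0$. From now on $h=\Sigma^{1/2}(\hat\beta^{(1)}-\beta^*)$, so $mV=\mu\|h\|^2$.

Consider a chain that keeps the signs. By (6), $a't\le0$ for all $t\in T$. Since $\sqrt n\,h=\tau(g-a)$, part (a) gives
$$\sqrt n\,h't\ge g_1't+\|h\|\,g_2't\qquad(t\in T).\tag{16}$$
Lemma 2.1 and the Cauchy–Schwarz inequality give
$$\|Wt\|\sqrt{m\mathcal L(\hat\beta^{(K)})}\ \ge\ \varepsilon'Gt+\mu\,h't+\sqrt{mV}\,g_3'Pt\qquad(t\in T).\tag{17}$$

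By (a), (d) and (16), for $t\in T_1$ the right side of (17) is at least
$$t'(\alpha_1g_1+\alpha_2g_2+\alpha_3g_3)-C\sqrt\ell\,\|\alpha\|,\qquad\alpha=\Big(\frac{n+\mu}{\sqrt n},\ \frac{\mu\|h\|}{\sqrt n},\ \sqrt{mV}\Big).$$
We have
$$\|\alpha\|^2=\frac{n+\mu}n\,(n+\mu+mV)=(1+O(\delta))\frac{m^2}n(1+V).$$
Maximize over $t\in T_1$ using (b), and bound $\|Wt\|$ by (14). This proves (3).

**Step 4: the first pass along the reference direction.** Apply (d) to $t=t_*/\|t_*\|$. By (15),
$$g_1't=(1+O(\delta))\sqrt{D(1-\kappa)},\qquad\|Gt\|^2=(1+O(\delta))\,n(1-\kappa).$$
The two inequalities in (d) become
$$\|y\|^2\le\kappa^2n+C\delta D,\qquad\|x-y\|^2\le(1-\kappa)^2n+C\delta n .$$
Since $\|x\|^2=n$, the point $y$ lies in two almost tangent discs. Precisely,
$$\|y-\kappa x\|^2=(1-\kappa)\|y\|^2+\kappa\|x-y\|^2-\kappa(1-\kappa)n\le C\delta D .$$
The first coordinate gives $g_2't\ge\kappa\sqrt n\,e't-C\sqrt{\delta D}$. Substituting in (16),
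$$(1-\kappa)\sqrt n\,h't\ge g_1't-C\|h\|\sqrt{\delta D}.$$
Consequently,
$$h't_*\ge\frac\kappa{1-\kappa}\Big(1-C(1+\|h\|)\sqrt\delta\Big).\tag{18}$$
This inequality is suggested by the relations between residual correlations and error correlations in [BDKPT25], which are not used in its proof.

**Step 5: proof of (2).** If $V\ge8/c_0$, then (3) already gives $\mathcal L(\hat\beta^{(K)})\ge\kappa/c_0\ge\mathcal R$.

Suppose $V<8/c_0$. Then $\mu\|h\|=\sqrt{\mu mV}\le Cm$. Since $g_3$ is independent of $(G,\varepsilon)$, it is likely that $|g_3'Pt_*|\le C\sqrt\ell\,\|t_*\|$. In that case
$$\sqrt{mV}\,|g_3'Pt_*|\le C\sqrt{m\ell\kappa}\le C\delta\,m\kappa .$$
Take $t=t_*$ in (17). By (15) and (18), the right side is at least
$$D+(m-n)\frac\kappa{1-\kappa}-C\sqrt\delta\,m\kappa\ \ge\ (1-C\sqrt\delta)\,m\mathcal R .$$
Since $\|Wt_*\|^2\le(1+C\delta)m\mathcal R$, inequality (2) follows. ∎

### 7.5 Proof of Corollary 4.2

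It suffices to show that every chain with $\mathcal L(\hat\beta^{(K)})\le\mathcal R$ keeps the signs. Put $u_k=\hat\beta^{(k)}-\beta^*$.

By (13), $T_0\cap\ker Z=\{0\}$. Compactness then gives a finite $B_0$ such that
$$\|u\|_1\le B_0\big(\|Zu\|+J(u)_+\big)\qquad\text{for all }u.$$
Let $B_1=\|X^+\varepsilon\|_1$, where $X^+$ is the pseudo-inverse. Comparison with the least squares solution $\beta^*+X^+\varepsilon$ gives $\|\hat\beta^{(1)}\|_1\le\|\beta^*\|_1+B_1$. Later passes do not increase the $\ell_1$ norm. Hence $J(u_k)\le\|\hat\beta^{(k)}\|_1-\|\beta^*\|_1\le B_1$ for all $k$, and
$$\|u_K\|_1\le B_2:=B_0(\sqrt{m\mathcal R}+B_1).$$

If $\|\beta^*\|_1>B_2$, no pass is zero, so $\|z_k\|_\infty=1$ in (6). Let $v_k=Z(u_{k-1}-u_k)$, and let $M$ be the largest column norm of $Z$. By (6),
$$\|v_k\|^2\le\|Z'v_k\|_\infty\big(\|\hat\beta^{(k-1)}\|_1-\|\hat\beta^{(k)}\|_1\big)\le M\|v_k\|\big(\|\hat\beta^{(k-1)}\|_1-\|\hat\beta^{(k)}\|_1\big).$$
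Thus $\sum_k\|v_k\|\le M(B_1+B_2)$, and for all $k$,
$$\|u_k\|_1\le B_3:=B_2+B_0M(B_1+B_2).$$
The signs are kept whenever $\min_{j\in S}|\beta_j^*|>B_3$. The law of $B_3$ does not depend on the magnitudes of the coefficients, so we may choose $B$ with $\mathbb P(B<B_3<\infty)\le\eta$. ∎

### 7.6 Proof of Theorem 3.2 and Proposition 4.3

Write $\operatorname{prox}_F(y)=\arg\min_x\{\frac12\|y-x\|^2+F(x)\}$. When $Z=X$, a pass acts on fitted values as $\operatorname{prox}_{\lambda\bar N}$, where $\bar N(x)=\min\{\|\beta\|_1:X\beta=x\}$. We first construct a norm, and then a design that realizes it.

**The norm.** Let $q=n-3$, $R=\sqrt{q/28}$ and $\vartheta=2\sqrt{\log q}$. For $x=(x_1,x_2,w)\in\mathbb R^2\times\mathbb R^q$, put
$$N_1(x)=q\,(R|x_2|+\|w\|_1),\qquad N_2(x)=|x_1-Rx_2|+\vartheta\|w\|_1,\qquad N=\max(N_1,N_2).$$
The signal is $v=((3q+2)R^2,\,2R,\,0)$, for which $N_1(v)=2qR^2$ and $N_2(v)=3qR^2$.

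Let $y=v+(\varepsilon_1,\varepsilon_2,\zeta)$, and let $\mathcal S_t$ denote soft thresholding at level $t$. We have $\mathbb E(|\zeta_1|-1)_+>0.16$. So with probability tending to one, all $n$ noise coordinates are at most $\vartheta$ in absolute value, and
$$4R^2=q/7\le\|\mathcal S_1\zeta\|_1\le q .$$
We work on this event, with $q$ large.

**Two passes.** At the point
$$x^{(1)}=\operatorname{prox}_{N_1/q}(y)=(y_1,\ y_2-R,\ \mathcal S_1\zeta)$$
we have $N_1\ge4qR^2$ and $N_2=(3+o(1))qR^2$. Thus $N=N_1$ nearby, and $x^{(1)}=\operatorname{prox}_{N/q}(y)$. At the point
$$x^{(2)}=\operatorname{prox}_{N_2}(x^{(1)})=(y_1-1,\ y_2,\ 0)$$
we have $N_1=(2+o(1))qR^2$ and $N_2=(3+o(1))qR^2$. Thus $x^{(2)}=\operatorname{prox}_N(x^{(1)})$, and
$$\|x^{(2)}-v\|^2=(\varepsilon_1-1)^2+\varepsilon_2^2 .$$

**One pass.** Suppose that $x=\operatorname{prox}_{\lambda N}(y)$ satisfies $\|x-v\|\le R/(2\vartheta)$. Then $\|w\|_1\le\sqrt q\,\|w\|=o(R^2)$, so $N_1(x)<N_2(x)$ and $x_1>Rx_2$. It follows that $x_2=y_2+\lambda R$ and $w=\mathcal S_{\lambda\vartheta}\zeta$.

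The first equality gives $\lambda R\le R/(2\vartheta)+\vartheta$, hence $\lambda\vartheta\le1$. The second then gives $\|w\|_1\ge4R^2$, a contradiction. So for every $\lambda\geq 0$,
$$\|x-v\|^2>\frac{R^2}{4\vartheta^2}=\frac q{448\log q}.$$

**The design.** The unit ball of $N$ has four vertices in the plane $w=0$. Its other vertices are $(\pm(1-\vartheta/q),0,\pm e_j/q)$, where $e_j$ are the coordinate vectors. Write all the vertices as $\pm d_1,\dots,\pm d_{2q+2}$. The signal $v$ is a combination of two of the $d_j$.

Choose $R_0>\max_j\|d_j\|$, and take as columns of $X$ the $4q+4$ vectors
$$\frac{\sqrt n}{R_0}\Big(d_j,\ \pm\sqrt{R_0^2-\|d_j\|^2}\Big).$$
Then $(v,0)=X\beta^*$ with $\beta^*$ $4$-sparse. The norm $\bar N$ is even in its last coordinate, and $\bar N(x,0)=R_0N(x)/\sqrt n$. So for the response $(y,0)$, after rescaling the parameters, the fits are those computed above.

Proximal maps are $1$-Lipschitz, so restoring the last noise coordinate moves each fit by at most $|\varepsilon_n|$. This proves Theorem 3.2.

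**Gaussian designs.** Let $X_0,\beta_0$ be this example with $n_0$ rows, so that $p\asymp n_0$ and $p\ge n_0$. Take $\Sigma=X_0'X_0/n_0$ and $\beta^*=\sqrt{n_0/n}\,\beta_0$. Write $Z=WX_0/\sqrt{n_0}$, where $W$ is an $m\times n_0$ standard Gaussian matrix with labeled rows $G$.

In the variable $x=\sqrt{n/n_0}\,X_0\beta$, the two passes are proximal maps of multiples of $\bar N$, in the metrics $M_1=G'G/n$ and $M_2=W'W/m$. The first is applied to $y=X_0\beta_0+M_1^{-1/2}\varepsilon_0$, with $\varepsilon_0$ standard Gaussian. The loss satisfies
$$n\mathcal L=(x-X_0\beta_0)'M_2(x-X_0\beta_0).$$

For $n\ge p^6$, we have $\|M_i-I\|_{\rm op}=O_P(n_0^{-5/2})$ and $\|y\|=O_P(n_0^2)$. By monotonicity of the subdifferential, changing the metric from $I$ to $M$ moves $\operatorname{prox}_{\lambda\bar N}(y)$ by at most $\|M^{-1}\|_{\rm op}\|M-I\|_{\rm op}\|y\|$, for every $\lambda$.

So the one-pass and two-pass fits are within $o_P(1)$ of those in Theorem 3.2, uniformly in the parameters. The two passes give $n\mathcal L=O_P(1)$. With probability tending to one, every LASSO gives $n\mathcal L\ge cp/\log p$ for an absolute constant $c>0$. This proves Proposition 4.3. ∎
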